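# What Empirical Model Statistics Buy: Square-Root Bounds for Diffusion Sampling With and Without Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from a diffusion model takes many network evaluations. DPM-Solver-v3 reduces their number with statistics precomputed from the model, including a linear coefficient that minimizes the Frobenius norm of the remaining Jacobian. Its convergence theory holds for arbitrary smooth coefficients, so it does not say how many evaluations the statistics save. We prove three results for networks of inverse-polynomial accuracy and a polylogarithmic range of log-SNR.

First, suppose the squared norm of the remaining Jacobian of the exact predictor, integrated along a noising path, is at most $R$ with high probability. Then a solver given the coefficient and $R$ samples in total variation with $\tilde O(\sqrt{1+R})$ expected evaluations. The dimension $D$ enters only logarithmically.

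Second, a sampler that has no statistics and must work for all data needs $\tilde\Omega(\sqrt k)$ evaluations on *every* exact model whose denoising loss is at least $k$, with high probability, over a unit range of noise levels. Statistics can therefore reduce the cost on a given model from about $\sqrt D$ to polylogarithmic.

Third, no finite amount of precomputation improves on $\sqrt R$ in the worst case for $R\le D$, up to logarithms.

## 1 Introduction

Diffusion probabilistic models [1] generate data by repeatedly evaluating a denoising network. Their sampling cost is measured by the number of function evaluations (NFE). Most fast solvers, such as DPM-Solver++ [2], use the same formulas for every model. Zheng et al. [3] proposed measuring the model first. Their *empirical model statistics* (EMS) move as much of the network as possible into a linear term that is integrated exactly. They report speed-ups of 15–30%.

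For solvers without statistics, the worst case is now understood. With sufficiently accurate scores, $\tilde\Theta(\sqrt D)$ evaluations are necessary [4] and sufficient [5, 6], and $D$ can be replaced by an intrinsic dimension [5]. These results do not determine the value of statistics. The upper bounds charge for every direction in which the data vary, even where the network is linear. The lower bound of [4] hides one noise level, which a few precomputed bits would reveal.

In this work, we show that the quantity minimized by the linear EMS, in a high-probability form, governs the cost of sampling.

- **With statistics**, $\tilde O(\sqrt{1+R})$ evaluations suffice, where $R$ bounds the energy of the nonlinear remainder (Theorem 3.4). One can always take $R=\tilde O(D)$, and $R$ can be zero for full-dimensional data.
- **Without statistics**, the square root of a high-probability lower bound on the denoising loss is a lower bound on the NFE. This holds model by model, for any sampler that must also work on other data (Theorem 4.1).
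- **With arbitrary statistics** of finitely many bits, the exponent of $R$ cannot be improved (Theorem 4.2).

The upper bound rests on an estimate of how quickly a noisy density changes relative to a Gaussian. We derive it from hypercontractivity, and it does not involve $D$. The lower bounds rest on a sharp threshold that lets a random codebook imitate any distribution satisfying the loss condition.

## 2 Background

### 2.1 Diffusion Probabilistic Models

Let $x_0\sim q_0$ on $\mathbb R^D$. Put $\sigma_\lambda=e^{-\lambda}$ and
$$x_\lambda=x_0+B_{\sigma_\lambda^2}=x_0+\sigma_\lambda\epsilon,$$
where $B$ is an independent Brownian motion. Other noise schedules differ by a rescaling. Write $q_\lambda$ for the law of $x_\lambda$, reserving $x_0$ and $q_0$ for the clean data. The exact noise predictor is $\epsilon^*(x,\lambda)=\mathbb E[\epsilon\mid x_\lambda=x]$.

A network $\epsilon_\theta$ is **$\zeta$-accurate** if, for every $\lambda$,
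$$\mathbb P\big(|\epsilon_\theta(x_\lambda,\lambda)-\epsilon^*(x_\lambda,\lambda)|>\zeta\big)\le\zeta .$$
Mean square error at most $\zeta^3$ is sufficient. A *model* is such a pair $(q_0,\epsilon_\theta)$. Throughout, $0<\zeta<1/2$.

Fix $\lambda_0<\lambda_1$ and let $\Lambda=\lambda_1-\lambda_0$. A *sampler* receives one draw from $q_{\lambda_0}$, queries $\epsilon_\theta$ adaptively at arbitrary points and levels, and returns a vector. It is *valid* on a model if its output is within total variation (TV) distance $1/10$ of $q_{\lambda_1}$. When $\sigma_{\lambda_0}\ge\mathbb E|x_0|/\delta$, pure Gaussian noise can replace the initial draw at a TV cost of $\delta$.

The letters $c,C$ denote positive absolute constants. Tildes hide powers of $2+\Lambda$ and of logarithms of the other parameters.

### 2.2 Fast Sampling with Empirical Model Statistics

DPM-Solver-v3 treats $\sigma_\lambda\epsilon_\theta-l_\lambda x$ as the nonlinear part of the diffusion ODE. It chooses a diagonal $l_\lambda$ to minimize the expected squared Frobenius norm of the Jacobian of this part [3, Eq. (5)].

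Let $J_\lambda=\sigma_\lambda\nabla\epsilon^*(\cdot,\lambda)$. For deterministic symmetric matrices $0\preceq l_\lambda\preceq I$, define the **residual energy**
$$\mathcal R(l)=\int_{\lambda_0}^{\lambda_1+1}\|J_\lambda(x_\lambda)-l_\lambda\|_F^2\,d\lambda .$$
For the exact predictor, the EMS $l^*_\lambda=\mathbb E\operatorname{diag}J_\lambda(x_\lambda)$ lies between $0$ and $I$ and minimizes $\mathbb E\mathcal R(l)$ among diagonal choices. Data prediction corresponds to $l=I$.

**Assumption 2.1.** The sampler is given $l$ and a number $R$ such that $\mathbb P(\mathcal R(l)>R)\le\zeta$.

## 3 Method

We first use $l$ to express each stage of sampling relative to a Gaussian. We then build a solver whose step size depends on the deviation from that Gaussian.

### 3.1 Reformulation around the Linear Part

Put $\gamma=e^{2\lambda}$ and $Y_\gamma=\gamma x_\lambda$. The solver doubles $\gamma$ repeatedly, and we call each doubling a *window*. Rescale the data so that the current window starts at $\gamma=1$.

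Let $O_\tau=x_0+e^{-\tau}\xi$, where $\xi$ always denotes a fresh standard Gaussian vector. Given $Y_1$, the next state $Y_2$ has the law of $Y_1+O_0$. So it suffices to sample $O_0$ given $Y_1$.

Define
$$Q_\gamma=\frac{I-l_\lambda}{\gamma},\qquad \Gamma=\frac14\int_1^3\big(I+(3-\gamma)Q_\gamma\big)^2d\gamma-\frac12I,\qquad S_\tau=\Gamma+e^{-2\tau}I .$$
The integrand lies between $I$ and $9\gamma^{-2}I$, so $0\preceq\Gamma\preceq I$.

Let $\hat m$ be the network's estimate of $\mathbb E[x_0\mid Y_1]$. Let $\pi_\tau^\circ$ be the conditional law of $x=S_\tau^{-1/2}(O_\tau-\hat m)$ given $Y_1$. With $\varphi$ the standard Gaussian density, Tweedie's formula gives
$$\nabla\log(\pi^\circ_\tau/\varphi)(x)=x+e^{2\tau}S_\tau^{1/2}\big(\mathbb E[x_0\mid Y_1,O_\tau]-O_\tau\big).\tag{1}$$
The conditional mean is the denoiser at SNR $1+e^{2\tau}$, evaluated at $(Y_1+e^{2\tau}O_\tau)/(1+e^{2\tau})$. One NFE therefore gives an estimate $\hat v_\tau(x)$ of (1).

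**The window problem.** Let $L$ exceed a large absolute constant, and set
$$p=20L,\qquad \omega=e^{-C_1L},$$
where $C_1$ is a large absolute constant. Suppose $D\le e^L$ and $p\le K\le e^L$. Let $f$ be an unknown function with $0\le f\le e^K$ and $\int f\varphi=1$.

Write $P_\varrho f(x)=\mathbb Ef(\varrho x+(I-\varrho^2)^{1/2}\xi)$ for the Mehler operator. For $\tau\le1/10$, set
$$\varrho_\tau=\big((\Gamma+\tfrac12I)S_\tau^{-1}\big)^{1/2},\qquad r_\tau=P_{\varrho_\tau}f,\qquad \pi_\tau=r_\tau\varphi,$$
$$v_\tau=\nabla\log r_\tau,\qquad H_\tau=\nabla v_\tau,\qquad A_\tau=e^{-2\tau}S_\tau^{-1}.$$
Then $I/3\preceq A_\tau\preceq I$, and
$$-\partial_\tau\log r_\tau=\operatorname{tr}(A_\tau H_\tau)+\langle A_\tau v_\tau,v_\tau-x\rangle .\tag{2}$$
Thus the ODE $x'=A_\tau v_\tau(x)$ transports the laws $\pi_\tau$.

The task is to sample $\pi_0$, given $\Gamma$ and an oracle $\hat v$ such that
$$\mathbb E\,\pi_\tau\big(|\hat v_\tau-v_\tau|>\omega^2\big)\le\omega^2\quad\text{for all }\tau\le1/10.\tag{3}$$
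The expectation allows $(f,\hat v)$ to be random. In our application they depend on $Y_1$.

**Theorem 3.1** (Reduction, proof in Appendix B.2). *Suppose $D\le e^L$, the network is $\zeta$-accurate, and Assumption 2.1 holds, with $\zeta=\omega^{20}$. Let $K=C(1+R)\log(1/\zeta)$, and let $Y_1$ have its true law. Then there is a density $f\le e^K$ relative to $\varphi$, depending on $Y_1$, for which (3) holds and $\mathbb E\,\mathrm{TV}(\pi_0,\pi_0^\circ)\le C\zeta$.*

### 3.2 Developing the Solver

#### 3.2.1 Local Approximation

Fix $\tau\le1/10$ and a scale $\sqrt{pK}\le M\le e^{2L}$. The corresponding step length is $h=c/(pM)$. On the complex sector $\mathcal S=\{|z|\le2h,\ |\arg z|\le\pi/4\}$, define the Picard iterates from $x$ by
$$y_0(z)=x,\qquad V_k(z)=A_{\tau+z}v_{\tau+z}(y_k(z)),\qquad y_{k+1}(z)=x+\int_0^zV_k .$$

**Theorem 3.2** (Local regularity, proof in Appendix B.3). *There is a set $\mathcal G$, obtained from $\{\|H_\tau\|_F\le M\}$ by removing $\pi_\tau$-mass at most $Ce^{-p}$, with the following properties for all $k\le e^L$.*

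1. *For $x\in\mathcal G$, we have $|x|\le e^L$, the functions $y_k,V_k$ are holomorphic on $\mathcal S$, and $|y_{k+1}-y_k|\le2^{-k}$ there.*
2. *For $x\in\mathcal G$ and $z\in\mathcal S$, the field $v_{\tau+z}$ is holomorphic on the complex ball of radius $e^{-L}$ about $y_k(z)$. On that ball, $|v_{\tau+z}|+\|H_{\tau+z}\|_F\le CM$.*
3. *For real $s\in[0,h]$, the image of $1_{\mathcal G}\pi_\tau$ under $x\mapsto y_k(s)$ is at most $C\pi_\tau$.*

Let $n=\lceil2\log_2(1/\omega)\rceil$. A numerical step has three ingredients.

**Evaluation.** Approximate $v(y)$ by $\frac12[\hat v(y+\omega\xi)+\hat v(y-\omega\xi)]$. For a unit vector $e$, approximate $H(y)e$ by the difference quotient of these evaluations at $y+\omega e$ and $y$.

**Quadrature.** Divide $[2^{-n}h,h]$ into $n$ dyadic cells, and place $n$ Chebyshev nodes in each. Integrate the piecewise interpolant, taken to be zero on $[0,2^{-n}h]$. Call the nodes $s_i$. Their weights $\varpi_i$ for integration over $[0,h]$ are the positive Fejér weights.

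**Update.** Compute $n$ Picard iterations with these two approximations. Let $\Phi(s)$ be the propagator from time $s$ to time $h$ of the linear ODE with matrix $A_{\tau+t}H_{\tau+t}(y_n(t))$. Return the numerical value of
$$y_n(h)+\sum_i\sqrt{2\omega\varpi_i}\;\Phi(s_i)A_{\tau+s_i}^{1/2}\xi_i+\omega\xi .\tag{4}$$
Each summand is computed by $n$ Picard iterations of the linear ODE. One step costs $O(L^5)$ NFE.

#### 3.2.2 Global Solver

Set $M_j=2^j\sqrt{pK}$ and $h_j=c/(pM_j)$. The last level is the first one with $M_j\ge C(D+K)$.

Choose a multiple $T$ of $h_0$ in $[20L,20L+1]$, and draw $\tau_*$ uniformly from $[0,h_0]$. Start from $\varphi$ at time $\tau_*-T$, and cross $[\tau_*-T,\tau_*]$ in intervals of length $h_0$. To cross an interval of length $h_j$ from $(x,\tau)$:

1. Estimate $\|H_\tau(x)\|_F$ by the root mean square of $|H_\tau(x)\xi|$ over $n$ probes.
2. If the estimate is at most $M_j/2$, apply (4).
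3. Otherwise cross the two halves recursively. At the last level, return $x$ instead.

Finally, apply the forward Gaussian kernel from $\tau_*$ back to $0$.

**Theorem 3.3** (One window, proof in Appendix B.4). *The expected TV distance between the output law and $\pi_0$ is at most $e^{-10L}$. The solver uses at most $CL^{15/2}\sqrt K$ evaluations in expectation, and never more than $e^{3L}$.*

**Theorem 3.4** (Sampling with statistics, proof in Appendix B.4). *Let $0<\delta<1$ and $N_*=2D(1+R)(2+\Lambda)/\delta$. Let $q_0$ be arbitrary. Suppose the network is $\zeta$-accurate and Assumption 2.1 holds, with $\zeta\le N_*^{-C}$. Then the solver samples $q_{\lambda_1}$ to TV error $\delta$, with expected NFE at most*
$$C(1+\Lambda)\sqrt{1+R}\;\log^8N_* .$$

### 3.3 Size of the Statistics

For diagonal $l$, the solver stores $R$ and one diagonal matrix $\Gamma$ per window. This is $O(D(1+\Lambda))$ numbers. The maximum of $\mathcal R(l)$ over $\lceil t/\zeta\rceil$ independent noising paths is an admissible $R$ with probability at least $1-e^{-t}$. There is also a universal bound.

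**Proposition 3.5** (Universal residual bound, proof in Appendix B.5). *Let $u=\log(4(2+\Lambda)/\zeta)$. If $q_0$ lies in a $k$-dimensional subspace, then $l=I$ satisfies Assumption 2.1 with $R=C(2+\Lambda)(k+u)u$.*

Since $\mathcal R(l)\le2\mathcal R(I)+2D(1+\Lambda)$, every choice of $l$ admits $R=\tilde O(D)$. Theorem 3.4 therefore recovers the $\tilde O(\sqrt D)$ rate at this network accuracy.

## 4 Lower Bounds

### 4.1 Samplers without Statistics

**Theorem 4.1** (The loss bounds the NFE, proof in Appendix B.6). *Let $q_0$ be any distribution and $k\ge C\log^2(2D/\zeta)$. Suppose that, for every $\lambda$ in some unit interval $[\lambda_a,\lambda_a+1]\subseteq[\lambda_0,\lambda_1]$,*
$$\mathbb P\big(|\epsilon-\epsilon^*(x_\lambda,\lambda)|^2<k\big)\le(\zeta/2D)^C.\tag{5}$$
*Consider a sampler that is valid for every discrete distribution on the support of $q_0$, with every $\zeta$-accurate network. When run on $q_0$ with the exact predictor, its expected NFE is at least*
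$$c\sqrt k\big/\log(2D/\zeta).$$

The two bounds give a separation on individual models, under the same accuracy requirement.

**Corollary 4.2** (Separation, proof in Appendix B.5). *Let $x_0=x_0'+\xi$, where $x_0'$ has any law on a subspace of dimension $d\le D/2$. Take $\lambda_0\le0$, $\lambda_1\ge1$, $\Lambda=O(\log D)$ and $\zeta=D^{-C}$, with $D$ large. On this model, with its exact predictor:*

- *the solver with suitable statistics $(l,R)$ uses $\tilde O(\sqrt{1+d})$ expected NFE;*
- *every sampler without statistics that is valid on all models uses $\tilde\Omega(\sqrt D)$ expected NFE.*

### 4.2 Samplers with Arbitrary Statistics

An *$S$-bit statistic* is any measurable function from models to $\{0,1\}^S$. There is no limit on the cost of computing it.

**Theorem 4.3** (Optimality, proof in Appendix B.6). *Let $\Lambda\ge1$, $u=\log(4D(2+\Lambda)/\zeta)$ and $C(2+\Lambda)u^3\le R\le D$. Let $S$ be finite. Suppose a sampler with an $S$-bit statistic is valid on all $\zeta$-accurate models with $\mathbb P(\mathcal R(I)>R)\le\zeta$. Then its worst-case expected NFE on these models is at least*
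$$c\sqrt{R\big/\big((2+\Lambda)u^3\big)} .$$

## 5 Conclusion

For sufficiently accurate networks, subtracting a precomputed linear part reduces the cost of sampling to the square root of the residual energy, up to logarithms. No richer statistic improves this rate in the worst case. A general-purpose sampler without statistics pays the square root of the denoising loss on every exact model satisfying (5), even a Gaussian one.

**Limitations.** The results concern query complexity, and the logarithmic factors are too large for practice. Our solver uses the linear statistic of DPM-Solver-v3 but is a different algorithm. It needs a high quantile of the residual energy of the exact predictor, whereas [3] minimizes a mean. The number $R$ is itself one of the statistics, and we do not separate its contribution from that of $l$. Our accuracy requirement is stricter than those of [5, 6].

## A Related Work

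### A.1 Fast Sampling Methods

The closest upper bounds are [5, 6]. We take the following design from them: adaptive steps set by a Frobenius norm, complex Picard iterates with controlled densities, randomly perturbed queries, and comparison with a low-noise diffusion.

Their steps are limited by the whole posterior covariance and by the dimension, ambient or intrinsic. The worst-case radius of analyticity of the score in the noise level is indeed of order $D^{-1/2}$ [7]. Our steps are limited by the covariance left after subtracting the linear part, and Lemma B.2 gives a radius of order $K^{-1/2}$ up to logarithms.

Other bounds depend on a ratio of support radius to noise [8], or on dual total correlation [9]. Splitting sampling into conditional problems served by one denoiser also appears in [10].

### A.2 Comparison with Existing Lower Bounds

Hidden codebooks are due to Xun and Price [4]. Wang and Zhang [6] observed that such arguments bound the expected cost on a fixed input, namely the uniform law on a Boolean cube. Theorem 4.1 applies to every distribution satisfying (5). It uses codewords of unequal weights, chosen so that they all become visible at the same noise level.

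The threshold argument is in the spirit of [17], and the covering estimate follows [18]. The repeated-run technique for Theorem 4.3 is standard in the study of preprocessing; see [19]. The authors of [5] mention extensions to samplers with additional knowledge in a longer manuscript, which we have not examined.

## B Proofs

### B.1 Preliminaries

The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^D$. We write $\mathsf P$ for quantities at most $e^{CL}$, with $C$ independent of $C_1$. The constant $C_1$ is chosen after these exponents, and the lower bound on $L$ is chosen last.

Let $m_\gamma$ and $\Sigma_\gamma$ be the mean and covariance of $x_0$ given $Y_\gamma$. Then $J_\lambda(x_\lambda)=I-\gamma\Sigma_\gamma$. We use the filtering equations of stochastic localization [11]. For a Brownian motion $\bar B$ in the filtration of $Y$,
$$dY=m\,d\gamma+d\bar B,\qquad dm=\Sigma\,d\bar B,\qquad d\operatorname{tr}\Sigma=-\|\Sigma\|_F^2\,d\gamma+d(\text{local martingale}).\tag{6}$$

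**Lemma B.1.** *Let $\pi,\pi'$ be the convolutions with $\mathcal N(0,s^2I)$ of two laws at TV distance at most $\alpha\le1$. Under either law, $s|\nabla\log\pi'-\nabla\log\pi|\le\alpha^{1/4}$ except with probability $C\sqrt D\,\alpha^{1/4}$.*

*Proof.* With $\rho=\pi'/\pi$,
$$\nabla\log\pi'-\nabla\log\pi=\rho^{-1}\big[(\nabla\pi'-\nabla\pi)/\pi-(\rho-1)\nabla\log\pi\big].$$
Under $\pi$, the means of $|\rho-1|$, $s|\nabla\pi'-\nabla\pi|/\pi$ and $s|\nabla\log\pi|$ are at most $2\alpha$, $2\alpha\sqrt D$ and $\sqrt D$. Apply Markov's inequality at the thresholds $\alpha^{1/2}/4$, $\alpha^{1/4}/4$ and $\alpha^{-1/4}$. Passing to $\pi'$ adds at most $\alpha$ to the probability. ∎

### B.2 Reduction to the Window Problem

*Proof of Theorem 3.1.* On $\gamma\in[1,3]$, define a linear filter by
$$\tilde m_1=\hat m,\qquad d\tilde m=Q\,(dY-\tilde m\,d\gamma).$$
Given $Y_1$, let $\mathbb Q$ be the path law under which $d\tilde B=dY-\tilde m\,d\gamma$ is Brownian. Under $\mathbb Q$,
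$$Y_3-Y_1=2\hat m+\int_1^3\big(I+(3-\gamma)Q_\gamma\big)\,d\tilde B .$$
Hence $X_*=(\Gamma+\frac12I)^{-1/2}\big(\frac12(Y_3-Y_1)-\hat m\big)$ has law $\varphi$ under $\mathbb Q$.

Under the true law $\mathbb P$, the error $e=m-\tilde m$ satisfies
$$de=(\Sigma-Q)\,d\bar B-Qe\,d\gamma,\qquad \int_1^3\|\Sigma-Q\|_F^2\,d\gamma\le2\mathcal R(l).$$
The Hessian of $\cosh(t|e|)$ is at most $t^2\cosh(t|e|)I$, and $Q\succeq0$. As in [12], it follows that
$$\cosh(t|e_\gamma|)\exp\Big(-\tfrac{t^2}2\int_1^\gamma\|\Sigma-Q\|_F^2\Big)$$
is a supermartingale given $Y_1$.

Let $u=\log(1/\zeta)$ and $t=\sqrt{u/(1+R)}$. We have $|e_1|\le1$ and $\mathcal R(l)\le R$ except with probability $2\zeta$. The maximal inequality then gives $\sup|e|^2\le C(1+R)u$ except with probability $C\zeta$.

By Girsanov's formula,
$$\log\frac{d\mathbb P}{d\mathbb Q}=\int\langle e,d\bar B\rangle+\frac12\int|e|^2\,d\gamma .$$
The exponential martingale bound makes this at most $u+\int|e|^2\,d\gamma$ except with probability $\zeta$. Let $\alpha(Y_1)$ be the conditional probability that the log-likelihood ratio exceeds $K-1$. We have shown $\mathbb E\alpha\le C\zeta$.

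If $\alpha\le1/2$, condition on the complementary event and let $f\varphi$ be the resulting law of $X_*$. Then $f\le e^K$. If $\alpha>1/2$, take $f=1$. In both cases $f\varphi$ is within TV distance $2\alpha$ of the true conditional law of $X_*$.

Under $\mathbb P$, the vector $\frac12(Y_3-Y_1)$ equals $x_0$ plus independent noise of covariance $I/2$. So $\pi_\tau^\circ$ and $\pi_\tau$ arise from these two laws through the same Mehler kernel. This proves the TV bound.

That kernel adds noise of covariance at least $cI$. Also $\alpha\le\sqrt\zeta$ except with probability $C\sqrt\zeta$. By Lemma B.1, (1) differs from $v_\tau$ by at most $C\zeta^{1/8}$, except with average probability $C\sqrt D\,\zeta^{1/8}$.

Under $\pi^\circ_\tau$, averaged over $Y_1$, the network input has its true marginal law. So $\hat v_\tau$ is within $C\zeta$ of (1) except with probability $\zeta$. Changing to $\pi_\tau$ adds $C\zeta$ to this probability. Since $\zeta^{1/8}=\omega^{5/2}$, (3) follows. ∎

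### B.3 Local Regularity

Rotate coordinates so that $\Gamma$ is diagonal. Put
$$a=0.97,\qquad \beta^2=1-a^2,\qquad b=a^2/\beta^2 .$$
For $\tau\le1/10$ we have $\varrho_\tau\preceq a^3I$. Define $g_\tau=P_{\varrho_\tau/a}f$, so that $r_\tau=P_ag_\tau$. The Hermite expansion extends both functions holomorphically to small complex time shifts.

#### B.3.1 Regularity in Time

**Lemma B.2.** *For $|z|\le c/\sqrt{pK}$ and every function $\chi$ with $|\chi|\le1$,*
$$\Big|\int\chi\,g_{\tau+z}\varphi\Big|\le e\Big(\int|\chi|\,g_\tau\varphi\Big)^{p/(p+1)}.\tag{7}$$

*Proof.* Let $f_1=P_{\varrho_\tau/a^3}f$, $F=P_a\chi$ and $G=P_af_1$. The entries of $\rho=\varrho_{\tau+z}/\varrho_\tau$ satisfy $|\rho_i-1|\le1/(b\sqrt{pK})$.

Expand $\rho^\alpha$ binomially about $1$ in the Hermite series. This gives the covariance expansion (compare [14])
$$\int\chi\,g_{\tau+z}\varphi=\sum_\alpha\rho^\alpha\hat F_\alpha\hat G_\alpha=\sum_\alpha\frac{(\rho-1)^\alpha}{\alpha!}\int\partial^\alpha F\,\partial^\alpha G\,\varphi .$$
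The rearrangement is absolutely convergent because $a^2(1+\max_i|\rho_i-1|)<1$.

For fixed $x$, the normalized Hermite coefficients of $Z\mapsto\chi(ax+\beta Z)$ are $b^{-|\alpha|/2}\partial^\alpha F(x)/\sqrt{\alpha!}$. Nelson's inequality [13] states that $\|P_t\psi\|_{L^2(\varphi)}\le\|\psi\|_{L^{1+t^2}(\varphi)}$ for $0\le t\le1$. Taking $t^2=1/p$ and $t^2=1/K$ gives
$$\Big(\sum_\alpha\frac{|\partial^\alpha F|^2}{(bp)^{|\alpha|}\alpha!}\Big)^{1/2}\le(P_a|\chi|)^{\frac p{p+1}},\qquad \Big(\sum_\alpha\frac{|\partial^\alpha G|^2}{(bK)^{|\alpha|}\alpha!}\Big)^{1/2}\le e\,G^{\frac K{K+1}} .$$
The second bound uses $f_1\le e^K$.

By Cauchy–Schwarz, the left side of (7) is at most $e\int(P_a|\chi|)^{p/(p+1)}G^{K/(K+1)}\varphi$. Hölder's inequality completes the proof, since $K\ge p$, $\int G\varphi=1$ and $\int(P_a|\chi|)G\varphi=\int|\chi|g_\tau\varphi$. ∎

Set $\eta=c'/M$. We choose $c'$ small first, and then the constant in $h$ so that $ph/\eta$ is small. Define
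$$W_z=g_{\tau+z}/g_\tau,\qquad W^*=\sup_{|z|\le2\eta}|W_z| .$$
In (7), take $\chi$ to be the conjugate phase of $W_z$ on $\{|W_z|>t\}$ and zero elsewhere. This shows that the set has $g_\tau\varphi$-mass at most $(e/t)^{p+1}$. Integrating in $t$, and using the mean value inequality on a larger disc, we obtain
$$\int(W^*)^p g_\tau\varphi\le C^p.\tag{8}$$

#### B.3.2 Regularity in Space

For real $x$, let $Z$ have density $g_\tau(ax+\beta Z)\varphi(Z)/r_\tau(x)$. Write $\mathbb E_x$ and $\|\cdot\|_t$ for expectation and $L^t$ norms under this law. The functions $W_z$ and $W^*$ are evaluated at $ax+\beta Z$. Put
$$\Theta=bx+\sqrt b\,Z,\qquad m(x)=\mathbb E_x\Theta,\qquad U=\Theta-m(x).$$
The laws of $\Theta$ form an exponential family with natural parameter $x$. Consequently,
$$v_\tau=m-bx,\qquad H_\tau=\mathbb E_xUU^\top-bI,\qquad \langle m(x)-m(x'),x-x'\rangle\ge0 .$$

Let $\mathcal G_*$ be the set where
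$$\|H_\tau\|_F\le M,\qquad r_\tau\ge e^{-p},\qquad |x|\le e^L,\qquad \|W^*\|_p\le C .$$
The last three conditions remove $\pi_\tau$-mass at most $Ce^{-p}$. For the last one, note that $ax+\beta Z\sim g_\tau\varphi$ when $x\sim\pi_\tau$, and apply (8).

Whenever $r_\tau(x)\ge e^{-p}$, the density of $Z$ is at most $e^{2K}\varphi$. Hence
$$|\mathbb E_xZ|\le2\sqrt K,\qquad \mathbb P_x\big(|Z|>\sqrt D+2\sqrt K+t\big)\le e^{-t^2/2}.\tag{9}$$
In particular, $V=A_\tau v_\tau(x)$ satisfies $|V|\le C\sqrt K$.

Call $d\in\mathbb C^D$ **tame at $x$** if
$$\|e^{\langle d,U\rangle}\|_p\le4,\qquad \mathbb E_x|\langle d,U\rangle|\le c_0,$$
where $c_0$ is a small absolute constant. Call it *strongly tame* if $\|e^{\langle d,U\rangle}\|_{2p}\le2$ and $\mathbb E_x|\langle d,U\rangle|\le c_0/2$. By (9) and Hölder's inequality, every vector within $2e^{-L}$ of a strongly tame vector is tame.

**Lemma B.3.** *Let $x\in\mathcal G_*$, let $d$ be tame at $x$, and let $|z|\le2h$. Then $r_{\tau+z}(x+d)\ne0$. Write $v_{\tau+z}(x+d)=v_\tau(x)+\bar U-bd$. Then*
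$$|\bar U|\le C\sqrt M,\qquad |\langle V,\bar U\rangle|\le C\,\mathbb E_x|\langle V,U\rangle|+1,$$
$$\|H_{\tau+z}(x+d)\|_F\le CM,\qquad |\partial_\tau\log r_{\tau+z}(x+d)|\le C/\eta .$$
*If $d'$ is also tame at $x'\in\mathcal G_*$, then*
$$|v_{\tau+z}(x+d)-v_{\tau+z}(x'+d')|\le C\big(M+|m(x)-m(x')|^2\big)\,|x+d-x'-d'|.\tag{10}$$

*Proof.* Let $G=W_ze^{\langle d,U\rangle}$. Up to a nonzero factor independent of $z$, the value $r_{\tau+z}(x+d)$ equals $\mathbb E_xG$.

Cauchy's estimate gives $|\partial_zW_z|\le W^*/\eta$. Also $|e^t-1|\le\min(|t|,2)\max(1,|e^t|)$ for complex $t$. By Cauchy–Schwarz,
$$\mathbb E_x|G-1|\le Ch/\eta+C\sqrt{c_0}\le\tfrac12 .$$
This proves nonvanishing and, with the bound on $\partial_zW_z$, the estimate of the time derivative. Differentiating in $d$ gives
$$\bar U=\frac{\mathbb E_x[UG]}{\mathbb E_xG},\qquad H_{\tau+z}(x+d)=\frac{\mathbb E_x[(UU^\top-bI)G]}{\mathbb E_xG}-\bar U\bar U^\top .$$

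Since $\|G\|_{p/2}\le C$, truncating $|G|$ at a large constant shows that, for every random variable $X$,
$$\mathbb E_x|XG|\le C\,\mathbb E_x|X|+Ce^{-5L}\|X\|_2 .\tag{11}$$
By (9), the last term is at most $1/2$ in each use below. The bounds on $\bar U$ now follow from $\|\mathbb E_xUU^\top\|_{\rm op}\le b+M$.

For the Frobenius bound, it suffices by (11) to prove
$$\mathbb E_x|U^\top BU-b\operatorname{tr}B|\le CM$$
for real symmetric $B$ with $\|B\|_F=1$. Split $B=B_1+B_2$, where $B_1$ keeps the eigenvalues of modulus at most $K^{-1/2}$.

We have $\operatorname{tr}|B_2|\le\sqrt K$. So $B_2$ contributes at most
$$\operatorname{tr}(|B_2|H_\tau)+2b\operatorname{tr}|B_2|\le M+2b\sqrt K .$$

For $B_1$, freeze the vector $\bar z=\mathbb E_xZ$. Under $\varphi$, the standard tail bounds for Gaussian linear and quadratic forms give
$$|(Z-\bar z)^\top B_1(Z-\bar z)-\operatorname{tr}B_1|\le C\big(\sqrt K+\sqrt t+t/\sqrt K\big)$$
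except with probability $Ce^{-t}$. Multiply this probability by $e^{2K}$ and integrate over $t\ge2K$. The contribution of $B_1$ is then at most $C\sqrt K$.

For (10), let $\mu,\mu'$ be the two laws of $\Theta$, each reweighted by its own $G/\mathbb E G$. These are complex measures of total mass one. The difference of their means is
$$\frac12\iint(\Theta_1-\Theta_2)\,d(\mu'\otimes\mu-\mu\otimes\mu').$$
The two product measures have ratio $\exp\langle\Delta,\Theta_1-\Theta_2\rangle$, where $\Delta=x'+d'-x-d$. Use $|e^s-e^t|\le|s-t|(|e^s|+|e^t|)$. The pairing of the mean difference with a unit vector $\mathbf n$ is then at most
$$\iint|\langle\mathbf n,\Theta_1-\Theta_2\rangle|\,|\langle\Delta,\Theta_1-\Theta_2\rangle|\,d|\mu'|\,d|\mu| .$$
Write $\Theta_1-\Theta_2=U'-U+m(x')-m(x)$, and apply Cauchy–Schwarz and (11). The remaining term $b\Delta$ in the difference of the fields is absorbed by $CM|\Delta|$. ∎

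#### B.3.3 A Change of Variables

For a vector field $X$ and a real vector $d$, define
$$\operatorname{Div}X=\operatorname{div}X+\langle X,v_\tau-x\rangle,\qquad F_x(d)=\log\mathbb E_xe^{\langle d,U\rangle}\ge0 .$$

**Lemma B.4.** *Fix constants $C',C''$. Let $\mathcal G'\subseteq\mathcal G_*$ be measurable, and let $w$ be a real field that is $C^1$ near $\mathcal G'$. Suppose that on $\mathcal G'$:*

- *$|w|\le C'\sqrt M$, $\|\nabla w\|_F\le C'M$ and $|\operatorname{Div}(V+w)|\le N$;*
- *$|w(x)-w(x')|\le C''M|x-x'|$ whenever $|m(x)-m(x')|\le12C'\sqrt M$.*

*Let $\eta M$ be sufficiently small in terms of $C',C''$. For $0<t\le\eta$, the map $\Psi(x)=x+t(V+w)$ then satisfies*
$$\Psi_\#\big(1_{\mathcal G'}\,e^{F_x(t(V+w))}\,\pi_\tau\big)\le Ce^{tN}\pi_\tau .$$

*Proof.* Suppose $\Psi(x)=\Psi(x')$ with $x,x'\in\mathcal G'$, and let $\Delta$ denote differences between the two points. Then
$$\Delta x=-t(I-tbA_\tau)^{-1}(A_\tau\Delta m+\Delta w).$$
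Pair this with $\Delta m$ and use monotonicity of $m$. We get $|\Delta m|\le6|\Delta w|\le12C'\sqrt M$. Hence
$$|\Delta x|\le14t|\Delta w|\le14C''\eta M|\Delta x|,$$
which forces $x=x'$. So $\Psi$ is injective on $\mathcal G'$.

Put $d=t(V+w)$. Then $|d|\le1$ and $\|\nabla d\|_F\le1/2$, so $\log\det\nabla\Psi\ge\operatorname{div}d-1$. Moreover,
$$\log\frac{\pi_\tau(x+d)}{\pi_\tau(x)}=\langle d,v_\tau-x\rangle+F_x(d)-\frac{1+b}2|d|^2 .$$
Add these two relations and change variables. ∎

We will also use the fact that a centered real variable with $\mathbb Ee^X\le e^u$ satisfies
$$\mathbb E|X|=2\,\mathbb EX_+\le2(u+1).\tag{12}$$

#### B.3.4 Proof of Theorem 3.2

**The first direction.** By (2) and Lemma B.3, $|\operatorname{Div}V|\le C/\eta$ on $\mathcal G_*$. Apply Lemma B.4 with $w=0$, followed by Markov's inequality. After removing mass $e^{-p}$ we obtain a set $\mathcal G_0$ on which $F_x(\eta V)\le Cp$. By (12),
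$$\mathbb E_x|\langle V,U\rangle|\le Cp/\eta\quad\text{on }\mathcal G_0.\tag{13}$$

**The induction.** We construct decreasing sets $\mathcal G_k$ with the following property. For $x\in\mathcal G_k$, $j\le k$ and $z\in\mathcal S$, every vector within $e^{-L}$ of $d_j=y_j(z)-x$ is tame. This holds for $k=0$, since $0$ is strongly tame.

On $\mathcal G_k$, the function $r$ does not vanish along these iterates. By compactness of $\mathcal S$, the functions $V_0,\dots,V_k$ are holomorphic in $z$ and smooth in $x$ near $\mathcal G_k$. Since $hM$ is small, Lemma B.3 and induction on $j\le k$ give
$$|d_j|\le1,\qquad \|\nabla d_j\|_F\le\tfrac12,\qquad |V_j-V|\le C\sqrt M,\qquad \|\nabla V_j\|_F\le CM .\tag{14}$$

Next take two points of $\mathcal G_k$ with $|\Delta m|\le C\sqrt M$. The same induction, using (10), gives
$$\sup_{\mathcal S}|\Delta y_j|\le2|\Delta x|,\qquad \sup_{\mathcal S}|\Delta V_j|\le CM|\Delta x| .\tag{15}$$

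Equation (2) extends to complex arguments. With $A$, $H$ and $r$ evaluated at $(y_k(z),\tau+z)$, it gives
$$\operatorname{Div}V_k=-\partial_\tau\log r+\operatorname{tr}(AH\,\nabla d_k)+\langle V_k,(1+b)d_k-\bar U\rangle .$$
The term $\langle V,\bar U\rangle$ is $O(p/\eta)$ by Lemma B.3 and (13). All other terms are $O(M+1/\eta)$ by Lemma B.3 and (14). Thus
$$|\operatorname{Div}V_k|\le Cp/\eta .\tag{16}$$
None of these constants depends on $k$.

**The next iterate.** For $z\ne0$, write $d_{k+1}=z(V+X)$, where $X=\int_0^1V_k(tz)\,dt-V$. By (14)–(16), Lemma B.4 applies with $N=Cp/\eta$ to each of the fields
$$w_1=\frac{\operatorname{Re}(zX)}{\operatorname{Re}z},\qquad w_2=\operatorname{Re}X,\qquad w_3=\operatorname{Im}X .$$
Therefore $F_x(\eta(V+w_i))\le Cp$ for $i=1,2,3$, outside a set of mass $e^{-2p}$.

Now $\operatorname{Re}d_{k+1}=(\operatorname{Re}z)(V+w_1)$ and $0<2p\operatorname{Re}z\le\eta$. Jensen's inequality, (12) and (13) give
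$$\|e^{\langle d_{k+1},U\rangle}\|_{2p}\le e^{Cph/\eta},\qquad \mathbb E_x|\langle d_{k+1},U\rangle|\le Cph/\eta .$$
So $d_{k+1}$ is strongly tame.

Impose this at every point of an $he^{-L}$-net of $\mathcal S$, which has at most $Ce^{2L}$ points. Call the remaining set $\mathcal G_{k+1}$. Since $|y_{k+1}'|\le CM\le1/h$, the required property holds on all of $\mathcal S$.

Over $e^L+1$ iterations, the total mass removed is at most $e^{-p}$. Let $\mathcal G$ be the final set. Part 1 follows from (10) with $x'=x$. Part 2 follows from Lemma B.3. Part 3 follows from Lemma B.4 with $t=s$ and $w=X$, because $sN\le C$. ∎

### B.4 Global Solver

*Proof of Theorem 3.3.* We compare the solver with the diffusion
$$dX=A_\tau\big[v_\tau(X)+\omega(v_\tau(X)-X)\big]d\tau+\sqrt{2\omega A_\tau}\,dB .\tag{17}$$
Its drift is smooth and has linear growth. Started from $\pi_\tau$, it has the marginals $\pi_{\tau'}$ at later times. Indeed, the terms containing $\omega$ form a Langevin generator that preserves the current marginal.

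Fix an interval of the recursion, and let its starting point have law $\pi_\tau$.

**Oracle calls.** Let $\mathcal B_s=\{|\hat v_{\tau+s}-v_{\tau+s}|>\omega^2\}$. Apply (7) at base time $\tau+s$ with $\chi=P_a1_{\mathcal B_s}$. Together with (3) and Jensen's inequality, this gives $\mathbb E\pi_\tau(\mathcal B_s)\le e\omega$.

The law $\pi_\tau$ is a convolution with $\mathcal N(0,\beta^2I)$. Adding $\omega\xi$ therefore changes it by at most $C\omega\sqrt D$ in TV.

Suppose a query center $y$, determined by the past, lies within $2\omega$ of $y_k(s)$. Cauchy–Schwarz for the Gaussian likelihood ratio gives
$$\mathcal N(y,\omega^2I)(\mathcal B_s)\le e^2\,\mathcal N(y_k(s),\omega^2I)(\mathcal B_s)^{1/2}.$$
Average over $x\in\mathcal G$ using part 3 of Theorem 3.2. Such a query lands in $\mathcal B_s$ with probability at most $\mathsf P\sqrt\omega$.

Exclude these events, and the negligible event that some $|\xi|$ exceeds $\mathsf P$. Part 2 and Cauchy's estimates then show that each symmetric evaluation has error at most $\mathsf P\omega^2$. Each product with $H$ has error at most $\mathsf P\omega$ per unit of input norm.

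**Picard iterations.** The Bernstein ellipse of parameter $2$ about each quadrature cell lies in $\mathcal S$. So Chebyshev interpolation of $V_k$ has error at most $CM2^{-n}$ on that cell. The omitted initial interval contributes at most $CMh2^{-n}$ to any integral.

The Lebesgue constant is $O(\log n)$. The maximal error $E_k$ in the $k$th iterate therefore satisfies
$$E_{k+1}\le ChM(\log n)E_k+\mathsf P\omega^2\le\tfrac12E_k+\mathsf P\omega^2 .$$
Thus $E_k\le\mathsf P\omega^2\le\omega$. By induction, this also justifies the assumption on the query centers.

The iterates of each linear ODE are bounded and holomorphic on $\mathcal S$. The same argument computes each $\Phi(s_i)A_{\tau+s_i}^{1/2}\xi_i$ with error at most $\mathsf P\omega$.

The numerical error in (4) is therefore at most $\mathsf P\omega^{3/2}$. The final independent term $\omega\xi$ converts this into a TV error of at most $\mathsf P\sqrt\omega$.

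**Comparison with (17).** For $x\in\mathcal G$, consider the Gaussian process from $x$ with the same diffusion coefficient as (17) and with drift
$$y_n'(s)+A_{\tau+s}H_{\tau+s}(y_n(s))\,(X-y_n(s)).$$
It stays within $\mathsf P\sqrt\omega$ of $y_n$, except with probability $e^{-p}$. Within this distance its drift differs from that of (17) by at most $\mathsf P\omega$, by parts 1 and 2 and Taylor's formula.

Apply Girsanov's theorem up to the exit time, and then Pinsker's inequality. The two processes are within TV distance $\mathsf P\sqrt\omega+Ce^{-p}$.

The Gaussian process has endpoint law $\mathcal N(y_n(h),\omega\Omega)$, where
$$\Omega=2\int_0^h\Phi(s)A_{\tau+s}\Phi(s)^\top ds\succeq chI .$$
The integrand is bounded and holomorphic on $\mathcal S$. Hence the covariance of the exact expression (4) is within $\mathsf P\omega^2$ of $\omega\Omega$. These two Gaussian laws are within TV distance $\mathsf P\omega$.

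**The test.** By (9), $\|H_\tau\|_F\le C(D+K)$ whenever $r_\tau\ge e^{-p}$. Theorem 3.2 at the last level therefore justifies the probe computations outside mass $Ce^{-p}$.

Gaussian concentration puts the exact mean of the $n$ squared probe norms within a factor $2$ of $\|H_\tau\|_F^2$, except with probability $e^{-p}$. Outside these exceptional events, acceptance implies $\|H_\tau\|_F\le M_j$, and rejection implies $\|H_\tau\|_F\ge M_j/4$. In particular, the last level accepts.

**Total error.** For large $C_1$, each interval contributes an error of at most $e^{-19L}$. Given the current state, the test uses independent randomness. The exact kernel of (17) on an interval is the composition of its kernels on the two halves. So the average error of the recursion is at most the local error plus the average errors of the two halves.

The full recursion has at most $e^{2L}$ intervals. The initialization error follows from the Gaussian entropy contraction
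$$\mathrm{KL}(\pi_{\tau_*-T}\|\varphi)\le\|\varrho_{\tau_*-T}\|_{\rm op}^2K\le Ce^{-39L}.$$
The total TV error is at most $e^{-10L}$, and the cost never exceeds $e^{3L}$.

**Expected cost.** The Fisher information identity for the Ornstein–Uhlenbeck semigroup is
$$\frac d{d\tau}\mathbb E_{\pi_\tau}|v_\tau|^2=2\,\mathbb E_{\pi_\tau}\big[\langle v_\tau,A_\tau v_\tau\rangle+\operatorname{tr}(H_\tau A_\tau H_\tau)\big].$$
The density of $Z$ is at most $e^K\varphi/r_\tau(x)$, so $|v_\tau|^2\le2b(K-\log r_\tau)$. This has $\pi_\tau$-mean at most $2bK$. Consequently,
$$\int_{-\infty}^{1/10}\mathbb E_{\pi_\tau}\|H_\tau\|_F^2\,d\tau\le CK .$$

Except with probability $e^{-10L}$, the states of the solver can be coupled to a single path of (17). Average over the offset $\tau_*$ and apply Markov's inequality. The expected number of rejections is at most
$$1+\sum_j\frac{CK}{h_jM_j^2}\le C\sqrt{pK}.$$
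There are $O(L^{5/2}\sqrt K)$ initial intervals, and each visited interval costs $O(L^5)$ evaluations. ∎

*Proof of Theorem 3.4.* Take $L=C\log N_*$. The hypotheses persist when $\zeta$ is increased to $\omega^{20}$. Then $K=O((1+R)L)$ satisfies $p\le K\le e^L$.

Run at most $3\Lambda+1$ windows, until $\lambda\ge\lambda_1$, and add forward noise to return to $\lambda_1$. Each application of Theorem 3.1 involves only levels below $\lambda_1+1$.

By Theorems 3.1 and 3.3, the total TV error is at most $e^{-8L}\le\delta$. The cost of each window is capped by $e^{3L}$, so the errors in the starting laws add only $O(1)$ to the expected NFE. Summing the window costs gives the bound. ∎

### B.5 Bounds on the Residual

*Proof of Proposition 3.5.* Let $N_\lambda=\gamma\operatorname{tr}\Sigma_\gamma$, and let $\Pi$ be the projection onto the subspace. Let $\mathcal F_\lambda$ be the filtration of the observations. Then $N_\lambda\le\mathbb E[X\mid\mathcal F_\lambda]$, where $X$ is the supremum of $|\Pi\epsilon|^2$ over $[\lambda_0,\lambda_1+1]$.

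As a function of $\lambda$, the noise $\epsilon$ is a stationary Ornstein–Uhlenbeck process. Hence $\|X\|_{L^u}\le C(k+u)$. Doob's inequality gives $\sup N_\lambda\le\bar N=C(k+u)$ except with probability $e^{-u}$.

Stop when $N_\lambda$ first exceeds $\bar N$. By (6),
$$dN=2N\,d\lambda-2\|J_\lambda-I\|_F^2\,d\lambda+d(\text{local martingale}).$$
From any earlier stopping time, the expected remaining energy is therefore at most $(2+\Lambda)\bar N$. Repeated use of Markov's inequality shows that the stopped energy exceeds $2j(2+\Lambda)\bar N$ with probability at most $2^{-j}$. Take $j=\lceil2u\rceil$. ∎

*Proof of Corollary 4.2.* The noising path of $x_0$ is that of $x_0'$ at level $\lambda'=-\frac12\log(1+\sigma_\lambda^2)$. Choose $l_\lambda=t_\lambda I$, where
$$t_\lambda=\frac{\sigma_\lambda^2}{1+\sigma_\lambda^2}=\frac{d\lambda'}{d\lambda}\le1 .$$
Then $J_\lambda-l_\lambda=t_\lambda(J'_{\lambda'}-I)$, where $J'$ belongs to $x_0'$. Proposition 3.5 gives $R=\tilde O(1+d)$, and Theorem 3.4 applies.

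For $\lambda\in[0,1]$, the component of $\epsilon-\epsilon^*$ orthogonal to the subspace is an isotropic Gaussian with variance at least $1/2$ per coordinate. So (5) holds with $k=D/8$, and Theorem 4.1 applies. ∎

### B.6 Lower Bounds

**Lemma B.5** (Hidden codebook). *Assume the hypotheses on $q_0$ and $k$ in Theorem 4.1. Put $u=C\log(2D/\zeta)$ and $p_0=Cu/\sqrt k$. There are a random discrete law $q_0'$ on the support of $q_0$, a $\zeta$-accurate network $\epsilon'$ for it, and a random set $E$, such that always*
$$\mathrm{TV}(q'_{\lambda_a},q_{\lambda_a})\le e^{-u/4},\qquad q'_{\lambda_1}(E)\ge0.99 .$$
*Moreover, for every fixed $(x,\lambda)$,*
$$\mathbb P\big(\epsilon'(x,\lambda)\ne\epsilon^*(x,\lambda)\big)\le p_0,\qquad \mathbb P(x\in E)\le p_0 .$$

*Proof.* Since $\mathbb E|\epsilon-\epsilon^*|^2\le D$, condition (5) implies $k\le2D$. We choose its constant so that the probability in (5) is at most $e^{-3u}$. Set $w=32u/\sqrt k\le1/8$. Draw $\lambda^\sharp$ uniformly from $[\lambda_a+\frac14,\lambda_a+\frac34]$.

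**A sharp threshold.** Define the information density
$$i_\lambda(x_0,x)=\log\frac{\mathcal N(x;x_0,\sigma_\lambda^2I)}{q_\lambda(x)} .$$
Put $U=\epsilon^*-\epsilon$. For fixed $x_0$, this is the gradient of $i_\lambda(x_0,x_0+\sigma_\lambda\epsilon)$ with respect to $\epsilon$. By Itô's formula, $i_\lambda(x_0,x_\lambda)$ has drift $|U|^2$ and quadratic variation rate $2|U|^2$, as in [15].

Let $\chi(t)=(1+e^{-t/2})^{-1}$, and define
$$G(\lambda)=\mathbb E\big[\chi(i_\lambda-\vartheta(x_0))\mid x_0\big].$$
Choose $\vartheta(x_0)$ so that $G(\lambda^\sharp)=1/2$. Since $|\chi''|\le\chi'/2$,
$$G'=\mathbb E[(\chi'+\chi'')|U|^2\mid x_0]\ge\tfrac12\mathbb E[\chi'|U|^2\mid x_0]\ge0 .$$

The Gaussian inequality $\mathbb E|\psi-\mathbb E\psi|\le\sqrt{\pi/2}\,\mathbb E|\nabla\psi|$ [16], together with $\chi(1-\chi)=2\chi'$, gives
$$G(1-G)\le2\,\mathbb E[\chi'(1+|U|)\mid x_0]\le\frac{8G'}{\sqrt k}+\sqrt k\;\mathbb P(|U|^2<k\mid x_0).$$
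Integrate this differential inequality on both sides of $\lambda^\sharp$, and average over $x_0$. Both $\mathbb EG(\lambda^\sharp-w)$ and $\mathbb E[1-G(\lambda^\sharp+w)]$ are at most $2e^{-2u}$. Markov's inequality and the monotonicity of $G$ yield
$$\mathbb P(i_{\lambda^\sharp-w}>\vartheta-u)\le e^{-u},\qquad \mathbb P(i_\lambda<\vartheta+u)\le e^{-u}\quad(\lambda\ge\lambda^\sharp+w).\tag{18}$$

**The codebook.** Take a Poisson process $\{X_j\}$ with intensity $e^{\vartheta}q_0$, and set
$$\mu=\sum_je^{-\vartheta(X_j)}\delta_{X_j}.$$
Its noised density satisfies $\mu_\lambda(x)/q_\lambda(x)=\sum_je^{i_\lambda(X_j,x)-\vartheta(X_j)}$. This sum has mean $1$.

At $\lambda=\lambda^\sharp-w$, the terms of size at most $e^{-u}$ have total variance at most $e^{-u}$. By (18), the other terms have mean at most $e^{-u}$ after integration against $q_\lambda$. Hence
$$\mathbb E\|\mu_{\lambda^\sharp-w}-q_{\lambda^\sharp-w}\|_1\le3e^{-u/2}.$$

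Define
$$E_\lambda=\bigcup_j\{x:\ i_\lambda(X_j,x)\ge\vartheta(X_j)+u\}.$$
For every fixed $x$, we have $\mathbb P(x\in E_\lambda)\le e^{-u}\int e^{i_\lambda}dq_0=e^{-u}$. For $\lambda\ge\lambda^\sharp+w$, (18) gives $\mathbb E\mu_\lambda(E_\lambda^c)\le e^{-u}$.

Put $E=E_{\lambda_1}$. Condition on the event that the above $L^1$ distance and $\mu_{\lambda_1}(E^c)$ are both at most $e^{-u/4}$. This event has probability at least $1/2$. Normalize $\mu$ to obtain $q_0'$. The first two claims follow.

**The network.** Define $\epsilon'$ in three ranges.

- For $\lambda\le\lambda^\sharp-2w$, use $\epsilon^*$. This is $\zeta$-accurate for $q_0'$ by Lemma B.1, because the noise added from level $\lambda^\sharp-w$ has variance at least $w\sigma_\lambda^2$.
- For $\lambda^\sharp-2w<\lambda<\lambda^\sharp+w$, use the exact predictor of $q_0'$.
- For larger $\lambda$, use the exact predictor of $q_0'$ on $E_\lambda$, and $\epsilon^*$ elsewhere. If $q_\lambda'(E_\lambda^c)>\zeta$, use the exact predictor of $q_0'$ everywhere at that level.

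This network is $\zeta$-accurate at all levels. At a fixed query it differs from $\epsilon^*$ with probability at most $2(6w+e^{-u}+2e^{-u}/\zeta)\le p_0$. ∎

*Proof of Theorem 4.1.* Let $N$ be the expected NFE on $(q_0,\epsilon^*)$. Generate this run first, and then independently draw the model of Lemma B.5. Couple a run on the new model to it, using the same internal randomness.

The initial draws or the replies differ with probability at most $e^{-u/4}+p_0N$. The first output lies in $E$ with probability at most $p_0$. By validity, the second lies in $E$ with probability at least $0.89$.

Thus $p_0(N+1)\ge0.88$. The lower bound on $k$ ensures $p_0\le1/4$, and the claim follows. ∎

*Proof of Theorem 4.3.* **The model.** Let $k=\lfloor cR/((2+\Lambda)u)\rfloor$ and $\lambda_a=\lambda_1-1$. Take the base law $\mathcal N(0,\sigma_{\lambda_a}^2I_k)$ in the first $k$ coordinates. It satisfies (5) with $k/4$ in place of $k$.

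Put $t=S+2$. Draw $100t$ independent copies of the construction in Lemma B.5, with accuracy $\zeta/2$. Translate these *clusters* along coordinate $k+1$, at spacing $C\sqrt u\,\sigma_{\lambda_a}$, and mix them equally. The mixture lies in a $(k+1)$-dimensional subspace. By Proposition 3.5 it has the required residual bound.

For $\lambda<\lambda_a-1$, let the network be the exact predictor of the corresponding mixture of base laws. It is accurate by Lemma B.1, and it does not depend on the random clusters.

For larger $\lambda$, use the network of the cluster nearest to the query in coordinate $k+1$. A noisy sample is assigned to the wrong cluster with probability $\alpha\le e^{-Cu}$. On the event of correct assignment, conditioning on the cluster changes the predictor by at most $2\sqrt{D\alpha}$ in $L^1$, by Cauchy–Schwarz. So the combined network is $\zeta$-accurate.

**Repeated runs.** Suppose the expected NFE is at most $N$ on every such model. Abort each run after $10N$ queries, and draw its initial point from the mixture of base laws at level $\lambda_0$. Run the sampler $t$ times independently, with the same statistic.

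Call a run successful if its output lies in the set $E$ of its nearest cluster, and that cluster has not produced an earlier success. Given the previous runs, the target assigns this event probability at least $0.97$. Validity, the query cap and the change of initial law reduce this by at most $0.21$.

Hence at least $t/2$ runs succeed with probability at least $1/2$. If we guess the statistic uniformly at random instead, this probability is at least $2^{-S-1}$.

**The guessing procedure.** This procedure starts with no information about the clusters. Regard each query and each output as a probe of its nearest cluster. There are at most $T=t(10N+1)$ probes. A probe is a *hit* if its reply differs from the corresponding base reply, or if it is an output lying in that cluster's set $E$.

Reveal a cluster completely after its first hit, or once it has received at least $1/(2p_0)$ probes. At most $2p_0T$ clusters are revealed by the second rule.

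Given the history, the unrevealed clusters remain independent. Each is conditioned on an event of probability at least $1/2$. So a new probe of an unrevealed cluster is a hit with probability at most $2p_0$.

Suppose $2p_0T\le t/100$. Then $t/2$ successes require at least $0.49t$ first hits. The binomial tail bound limits this probability to
$$(0.01e/0.49)^{0.49t}\le2^{-t}<2^{-S-1},$$
a contradiction. Therefore $10N+1>1/(200p_0)$. Since $p_0\le Cu/\sqrt k$ and $k\ge Cu^2$, we obtain $N\ge c\sqrt k/u$, which is the stated bound. ∎
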